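# A SHORT PROOF OF STRONG CONVERGENCE FOR A HYBRID METHOD FOR THE SFPMOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Cui proved that their hybrid projection method for a consistent split feasibility problem with multiple output sets, under either of their two stepsize rules, converges strongly to the solution nearest to the initial point. We give one short proof for both rules, in arbitrary real Hilbert spaces. The only theorem it quotes is the existence and uniqueness of the nearest point in a nonempty closed convex set. Weak compactness, the demiclosedness principle and the passage from weak to strong convergence are all avoided. The proof also bounds the error in terms of the distance from the initial point to the sets of approximate solutions.

**Keywords.** Approximate solution; Haugazeau's method; Metric projection; Split feasibility problem.

## 1. INTRODUCTION

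Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H$ and $H_1$, and let $A:H\to H_1$ be bounded and linear. The split feasibility problem of Censor and Elfving [6] asks for a point $x\in C$ with $Ax\in Q$. The standard way to approximate such a point is Byrne's CQ method [5],

$$x_{n+1}=P_C\big[x_n-\tau A^*(I-P_Q)Ax_n\big], \tag{1.1}$$

in which $P_C$ and $P_Q$ are metric projections and $\tau>0$ is a stepsize.

Reich, Truong and Mai [18] introduced the split feasibility problem with multiple output sets (SFPMOS). Here one has real Hilbert spaces $H_i$, nonempty closed convex sets $Q_i\subseteq H_i$ and bounded linear mappings $A_i:H\to H_i$ for $i=1,\dots,N$. With $H_0=H$, $Q_0=C$ and $A_0=I$, the task is to find a point of

$$\mathscr S=\bigcap_{i=0}^N A_i^{-1}(Q_i). \tag{1.2}$$

The problem is *consistent* if $\mathscr S\ne\emptyset$. For consistent problems, [18] contains a weakly convergent extension of (1.1) and a strongly convergent viscosity variant. Xue and Cui [23] later considered the gradient step

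$$z_n=x_n-r_n\sum_{i=0}^N A_i^*(I-P_{Q_i})A_ix_n, \tag{1.3}$$

followed by the projection of $x_0$ onto the intersection of two half-spaces. Their main result [23, Theorems 4.2 and 5.2] is that $x_n\to P_{\mathscr S}(x_0)$ in norm if the problem is consistent and the stepsizes obey (4.1) or (5.1) below.

This construction goes back to Haugazeau [11] and was developed in [3, 8, 16, 19]. The shortest earlier route to the result of [23] that we know is to apply the abstract Haugazeau principle, which is proved concisely in [1, Proposition 2.1] and [9, Section 4.3]. That route and the proof in [23] both begin by showing that the iterates exist and that $x_n-z_n\to0$. They then continue in four steps:

1. Weak compactness provides weak cluster points.
2. The demiclosedness principle, or weak lower semicontinuity of a residual, places them in $\mathscr S$.
3. Weak lower semicontinuity of the norm identifies them with $P_{\mathscr S}(x_0)$.
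4. Weak convergence is upgraded to strong convergence.

Direct Cauchy arguments are known for methods that retain all earlier half-spaces, such as the shrinking projection method [21]; see Su, Wang and Shang [20] and Bauschke, Chen and Wang [2]. These arguments rely on the algorithm projecting onto nested sets, which the method of [23] need not do. For the method with two half-spaces, C. W. Combettes and Pokutta [7, Theorem 3.1] estimate the error directly, in finite dimensions and under a Slater condition.

In this paper we remove steps 1–4 without changing the algorithm or adding a hypothesis. The idea is that the problem itself supplies nested sets, namely the sublevel sets of its residual $\rho$. If $\delta(\varepsilon)$ is the distance from $x_0$ to $\{\rho\le\varepsilon\}$, then every iterate satisfies

$$\|x_n-P_{\mathscr S}(x_0)\|^2\le\delta(0)^2-\delta\big(\rho(x_n)\big)^2. \tag{1.4}$$

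Convergence follows because $\rho(x_n)\to0$ and $\delta$ is continuous at $0$. All three facts come from the basic inequality for the metric projection.

The ingredients are known, and we prove each of them. The estimates leading to $\rho(x_n)\to0$ are the usual ones [1, 3, 8, 23]. Convergence of projections onto nested convex sets is classical [22], and Kimura and Takahashi [12] used it for the shrinking projection method. The Cauchy argument we give for it is the one in [2, Lemma 1.2]. Approximately feasible minimizing sequences go back to Levitin and Polyak [14], and approximate fixed points have been used to remove weak compactness from the theorems of Browder and Wittmann [10, 13]. Our contribution is the reduction (1.4), which brings the nested-set argument to the method with two half-spaces. We have not seen that method's convergence proved in this way.

Section 2 recalls the projection inequality. Section 3 introduces the residual and proves the continuity of $\delta$ at $0$. Sections 4 and 5 treat the two stepsize rules.

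## 2. PRELIMINARIES

Let $K$ be a nonempty closed convex subset of a real Hilbert space. Every point $x$ of the space has a unique nearest point $P_Kx$ in $K$; see [4, Chapter 3]. This is the only result that we quote.

For any points $x,u,y$, expanding $\|(x-u)+(u-y)\|^2$ shows that

$$\langle u-y,\,x-u\rangle\ge0\quad\Longleftrightarrow\quad\|x-u\|^2+\|u-y\|^2\le\|x-y\|^2. \tag{2.1}$$

**Lemma 2.1.** *If $u=P_Kx$ and $y\in K$, then both inequalities in (2.1) hold.*

*Proof.* For $0<t\le1$ the point $u+t(y-u)$ lies in $K$, so $\|x-u\|^2\le\|x-u+t(u-y)\|^2$. Expand, divide by $t$ and let $t\to0$. □

## 3. APPROXIMATE FEASIBILITY PROBLEMS

From now on the SFPMOS is consistent and $x_0\in H$ is fixed. Put

$$\rho(x)=\Big(\sum_{i=0}^N\|(I-P_{Q_i})A_ix\|^2\Big)^{1/2},\qquad g(x)=\sum_{i=0}^NA_i^*(I-P_{Q_i})A_ix,\qquad L=\sum_{i=0}^N\|A_i\|^2.$$

Following Pierra [17], we work in the Hilbert product $H_0\times\dots\times H_N$. Set $\mathbf Q=Q_0\times\dots\times Q_N$ and $\mathbf Ax=(A_0x,\dots,A_Nx)$. Then $\|\mathbf A\|^2\le L$, and $P_{\mathbf Q}$ acts coordinatewise. Thus $\rho(x)=\operatorname{dist}(\mathbf Ax,\mathbf Q)$. In particular, $\rho$ is convex and continuous, and its zero set is $\mathscr S$.

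**Lemma 3.1.** *For all $x\in H$ and $z\in\mathscr S$,*

$$\frac1L\|g(x)\|^2\le\rho(x)^2\le\langle g(x),x-z\rangle. \tag{3.1}$$

*Proof.* Let $v=\mathbf Ax-P_{\mathbf Q}\mathbf Ax$. Then $\rho(x)=\|v\|$ and $g(x)=\mathbf A^*v$, which gives the first inequality. Since $\mathbf Az\in\mathbf Q$, Lemma 2.1 gives

$$\langle g(x),x-z\rangle=\|v\|^2+\langle v,\,P_{\mathbf Q}\mathbf Ax-\mathbf Az\rangle\ge\|v\|^2.\qquad\square$$

For $\varepsilon\ge0$, define

$$\mathscr S_\varepsilon=\{x\in H:\rho(x)\le\varepsilon\},\qquad\delta(\varepsilon)=\operatorname{dist}(x_0,\mathscr S_\varepsilon).$$

The sets $\mathscr S_\varepsilon$ are closed and convex, they increase with $\varepsilon$, and $\mathscr S_0=\mathscr S$.

**Lemma 3.2.** *We have $\delta(\varepsilon)\to\delta(0)$ as $\varepsilon\downarrow0$.*

*Proof.* By monotonicity the limit $\ell$ exists, and $\ell\le\delta(0)$. Let $p_k$ be the projection of $x_0$ onto $\mathscr S_{1/k}$. For $m\ge k$ we have $p_m\in\mathscr S_{1/k}$, so Lemma 2.1 gives

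$$\|p_k-p_m\|^2\le\delta(1/m)^2-\delta(1/k)^2\le\ell^2-\delta(1/k)^2.$$

Hence $\{p_k\}$ is a Cauchy sequence. Its limit $q$ satisfies $\rho(q)=0$, and therefore $\delta(0)\le\|x_0-q\|=\ell$. □

## 4. ITERATIVE METHOD WITH CONSTANT STEPSIZES

In the notation above, the first method of Xue and Cui reads as follows.

**Algorithm 4.1** ([23, Algorithm 4.1]). Starting from $x_0\in H$, for $n=0,1,\dots$ select a stepsize $r_n$ and set

$$\begin{cases}
z_n=x_n-r_ng(x_n),\\
\mathscr E_n=\{z\in H:\langle z_n-z,\,x_n-z_n\rangle\ge0\},\\
\mathscr F_n=\{z\in H:\langle x_n-z,\,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{\mathscr E_n\cap\mathscr F_n}(x_0).
\end{cases}$$

The stepsize rule of [23, Theorem 4.2] is that, for some constant $r$ and all $n$,

$$0<r\le r_n\le 1/L. \tag{4.1}$$

By the first inequality in (3.1), this implies

$$0<r\le r_n\qquad\text{and}\qquad r_n\|g(x_n)\|^2\le\rho(x_n)^2. \tag{4.2}$$

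**Theorem 4.2.** *Let the SFPMOS be consistent, and let the stepsizes satisfy (4.1), or merely (4.2), for all $n$. Then Algorithm 4.1 defines an infinite sequence $\{x_n\}$, estimate (1.4) holds for all $n$, and $x_n\to P_{\mathscr S}(x_0)$ in norm.*

*Proof.* Write $p=P_{\mathscr S}(x_0)$, $d=\|x_0-p\|=\delta(0)$ and $d_n=\|x_0-x_n\|$.

We have $p\in\mathscr F_0=H$. Suppose that $x_n$ is defined and $p\in\mathscr F_n$. By (3.1) and (4.2),

$$\langle z_n-p,\,x_n-z_n\rangle=r_n\big(\langle g(x_n),x_n-p\rangle-r_n\|g(x_n)\|^2\big)\ge0.$$

So the closed convex set $\mathscr E_n\cap\mathscr F_n$ contains $p$. Hence $x_{n+1}$ is defined, and $p\in\mathscr F_{n+1}$ by Lemma 2.1. By induction, the whole sequence is defined and $p\in\mathscr F_n$ for every $n$.

In view of (2.1), the inclusions $p\in\mathscr F_n$ and $x_n\in\mathscr S_{\rho(x_n)}$ give

$$\|x_n-p\|^2\le d^2-d_n^2\le\delta(0)^2-\delta\big(\rho(x_n)\big)^2. \tag{4.3}$$

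This proves (1.4), and it shows that $d_n\le d$ and $\|x_n-p\|\le d$. Likewise, the inclusions $x_{n+1}\in\mathscr E_n$ and $x_{n+1}\in\mathscr F_n$ give

$$\|x_n-z_n\|^2\le\|x_n-x_{n+1}\|^2\le d_{n+1}^2-d_n^2. \tag{4.4}$$

Summing, we obtain $\sum_n\|x_n-z_n\|^2\le d^2$. Consequently, by (3.1),

$$r\rho(x_n)^2\le\langle r_ng(x_n),\,x_n-p\rangle\le d\,\|x_n-z_n\|\to0. \tag{4.5}$$

By Lemma 3.2, the right-hand side of (4.3) tends to $0$. □

**Remark 4.3.** Under the hypotheses of Theorem 4.2, the same inequalities give an error bound whose right-hand side does not involve the iterates:

$$\|x_n-P_{\mathscr S}(x_0)\|^2\le\delta(0)^2-\delta(\varepsilon_n)^2,\qquad\varepsilon_n=\frac{\delta(0)}{r^{1/2}(n+1)^{1/4}}.$$

Indeed, (4.4) and (4.5) yield $r^2\sum_k\rho(x_k)^4\le d^4$, so $\rho(x_k)\le\varepsilon_n$ for some $k\le n$. By (4.4), $d_n\ge d_k\ge\delta(\varepsilon_n)$, and the first inequality in (4.3) gives the bound. Thus, for a fixed problem and fixed $x_0$ and $r$, the convergence is uniform over all stepsize sequences satisfying (4.2).

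## 5. ITERATIVE METHOD WITH VARIABLE STEPSIZES

The second method of [23] uses a stepsize of the type studied in [15], which can be computed without the norms $\|A_i\|$.

**Algorithm 5.1** ([23, Algorithm 5.1]). Start from $x_0\in H$. At step $n$, stop if $g(x_n)=0$. Otherwise compute $x_{n+1}$ as in Algorithm 4.1 with

$$r_n=\frac{\rho(x_n)^2}{\|g(x_n)\|^2}. \tag{5.1}$$

**Theorem 5.2.** *Let the SFPMOS be consistent. Then Algorithm 5.1 is well defined, and it either stops at $P_{\mathscr S}(x_0)$ or generates an infinite sequence converging in norm to $P_{\mathscr S}(x_0)$.*

*Proof.* By (3.1), the stepsizes (5.1) satisfy (4.2) with $r=1/L$. If the algorithm stops, continue it as Algorithm 4.1 with stepsize $1/L$. Theorem 4.2 then applies, and it gives existence of the iterates and convergence. At a stopping index $n$, (3.1) gives $\rho(x_n)=0$, so $x_n=P_{\mathscr S}(x_0)$ by (1.4). □
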